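\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Lower bounds for finite termination]{Lower bounds for finite termination of deterministic and randomized Newton-type methods for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 90C33, 68Q17}

\keywords{Absolute value equation; Generalized Newton method; Finite termination; Lower bound; Randomized algorithm.}

\begin{abstract}
Guo has shown that the generalized Newton method (GNM) solves the absolute value equation $Ax-|x|=b$ in $n$ unknowns exactly with at most $n+2$ linear solves when $A-I$ is a nonsingular $M$-matrix. We ask how many solves are unavoidable. We allow all methods that access $A$ only by solving adaptively chosen systems $(PA+Q)z=r$ with $PQ^T$ symmetric. Take any nonempty open set of symmetric matrices for which the equation is always uniquely solvable. Then a deterministic method needs $n$ solves in the worst case, and a randomized method finds the exact solution within $k$ solves with worst-case probability at most $2^{1-n}\sum_{j<k}\binom{n-1}{j}$. On every sufficiently small ball, a randomized variant of GNM attains this probability for all $k$, and the optimal worst-case expected number of solves is exactly $(n+1)/2$. When $A-I$ is a nonsingular $M$-matrix, GNM is optimal among these deterministic methods to within one solve.
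\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Let $A\in\R^{n\times n}$ and $b\in\R^n$, where $n\ge2$. The absolute value equation (AVE)
\begin{equation}\label{AVE}
Ax-|x|=b
\end{equation}
is a form of the linear complementarity problem \cite{MM06}. Mangasarian's generalized Newton method (GNM) \cite{M09} solves one linear system in each step:
\begin{equation}\label{GNM}
(A-D(x^i))x^{i+1}=b,\qquad D(x)={\rm diag}({\rm sign}(x)).
\end{equation}
Guo \cite{G24} observes that GNM reaches an exact solution whenever it converges, and proves convergence for $\rho(|A^{-1}|)<1/3$. Refining \cite{BC08,T22}, he bounds the number of steps by $n+2$ when $A-I$ is a nonsingular $M$-matrix. His bound is $n+1$ when $A-I$ is an irreducible singular $M$-matrix, \eqref{AVE} is solvable and $D(x^0)\ne I$. With the convention ${\rm sign}(0)=1$, the bound $n+1$ is also known for $\|A^{-1}\|_\infty<1/2$ \cite{GBRS15,RR20}. See \cite{CX26} for recent linear bounds for a method that changes one sign at a time.

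All these bounds grow with $n$, although a few steps often suffice in practice. One may hope to do better with a good starting point, line searches, smoothing, combinations of earlier iterates, or random choices. An example on which \eqref{GNM} is slow does not exclude this. We therefore study all methods that learn about $A$ only by solving systems
\begin{equation}\label{solve}
(PA+Q)z=r,\qquad PQ^T=QP^T,
\end{equation}
where $P$, $Q$ and $r$ may depend on everything seen so far.

In this paper, we show that a deterministic method of this kind needs $n$ solves to find the exact solution, which is enough to recover the whole matrix. A randomized method needs $(n+1)/2$ solves on average, and we bound its probability of success for every number of solves. These worst-case bounds hold on \emph{every} nonempty open set of symmetric matrices for which \eqref{AVE} is always uniquely solvable. In particular, no bound on $\|A^{-1}\|_2$ or $\rho(|A^{-1}|)$, however small, removes the dependence on $n$. The randomized bounds are attained on all sufficiently small balls. Without the symmetry conditions we still get the lower bound $\lfloor n/4\rfloor$, for methods that pose only nonsingular systems. We then compare these results with each of the three $M$-matrix bounds in \cite{G24}.

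The closest earlier lower bounds known to us concern unique sink orientations, where a query is a sign pattern and the answer consists of signs only. Schurr and Szab\'o \cite{SS04} prove an almost quadratic deterministic bound and note a randomized bound of $n/2$, for abstract orientations that need not come from a matrix. Weber and Widmer \cite{WW22} obtain $\Omega(\log n)$ for a class that does come from matrices. Borzechowski and Weber \cite{BW23} obtain the deterministic bound $n$ for $P$-matroids, with an adversary that starts from a degenerate instance and removes the degeneracy gradually. We use this idea too, in a resisting oracle in the sense of \cite{NY83}. The difficulty here is that an answer consists of real vectors and that a query need not correspond to a sign pattern. Lower bounds with real answers are known for matrix--vector products \cite{BHSW20,DEM26}, but they do not cover \eqref{solve}, which settles a linear system in one step.

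{\bf Notation.}
We write $\cS$ for the space of real symmetric $n\times n$ matrices, and $\cS_V=\{E\in\cS: EV=0\}$ for a subspace $V\subset\R^n$. The unit vectors are $e_1,\ldots,e_n$, their sum is $\one$, and $\R^l$ is identified with the span of $e_1,\ldots,e_l$. The first $l$ rows of a matrix $W$ form the matrix $[W]_l$. For a function of $A$, a dot denotes its derivative in a direction $E$. Finally,
$$
\beta_m(k)=2^{-m}\sum_{0\le j<k}\binom mj
$$
is the probability of fewer than $k$ heads in $m$ tosses of a fair coin.

\section{Preliminaries}
\label{sec2}

The interval matrix $[A-I,A+I]$ is called regular if $A-D$ is nonsingular for every diagonal $D$ with $|D|\le I$. This holds if and only if \eqref{AVE} has a unique solution for every $b$ (see \cite{ZW09} and \cite[Section 2]{G24}).

A \emph{method} is given $b$ and a class of matrices containing $A$. In one \emph{solve} it submits $(P,Q,r)$ as in \eqref{solve}, with $P,Q\in\R^{n\times n}$. It receives $z$ and $y=Az$, or else the message that $PA+Q$ is singular. Its queries, its decision to stop and its output are Borel functions of the previous answers and, for a randomized method, of a random seed. All other computation is free.

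With $P=I$ we get systems with any diagonal or symmetric shift of $A$ and any right-hand side. With $P=0$ and $Q=I$ we get products with $A$. Diagonal $P$ and $Q$ also give systems with principal submatrices. Thus GNM, its damped and smoothed versions, the Picard iteration \cite{RHF14} and the SOR-like iteration \cite{KM17} are all covered. For symmetric $A$, access to $A^T$ adds nothing. Methods that read entries of $A$, such as Gauss--Seidel splittings, are not covered.

Suppose that $k<n$ nonsingular solves have been made. Their answers form the \emph{history} $Z=[z^1,\ldots,z^k]$, $Y=AZ$, and we put $V={\rm range}(Z)$. In proving lower bounds we may assume that the next query satisfies
\begin{equation}\label{normal}
{\rm rank}\,[P,\ Q]=n,\qquad {\rm rank}\,[PY+QZ,\ r]=k+1.
\end{equation}
To see this, assume inductively that $Z$ has rank $k$. If ${\rm rank}\,[P,\ Q]<n$ or ${\rm rank}(PY+QZ)<k$, the system is known to be singular and can be skipped. If $r=(PY+QZ)c$, the answer is $(Zc,Yc)$ unless the system is singular, so nothing is lost by replacing $r$ with the first unit vector outside the range of $PY+QZ$. Under \eqref{normal} the new vector $z$ is not in $V$, which continues the induction. A method that stops early is continued with products satisfying \eqref{normal}.

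A \emph{pattern of length $l$} is a matrix $\Sigma={\rm diag}(\sigma_1,\ldots,\sigma_l,0,\ldots,0)$ with $\sigma_1=-1$ and all $\sigma_j\in\{-1,1\}$. For $l<n$, its two extensions are $\Sigma_\pm=\Sigma\pm e_{l+1}e_{l+1}^T$. Fix $b$, and fix an open ball $\cU\subset\cS$ on which $A-\Sigma$ is nonsingular for every pattern $\Sigma$. Put
\begin{gather*}
x_\Sigma(A)=(A-\Sigma)^{-1}b,\\
M_\Sigma=\{A\in\cU: x_\Sigma(A)\in\R^l\},\qquad
M_\Sigma^\circ=\{A\in\cU: D(x_\Sigma(A))=\Sigma\}.
\end{gather*}
The set $M_\Sigma^\circ$ is open in $M_\Sigma$, and on it $x_\Sigma$ solves \eqref{AVE}. Also, $M_\Sigma$ is the subset of $M_{\Sigma_\pm}$ where component $l+1$ of $x_{\Sigma_\pm}$ vanishes, and $x_{\Sigma_\pm}=x_\Sigma$ there. So we often write simply $x$.

For a deterministic method, the \emph{leaf} $\cF$ of a history is the set of $A\in\cU$ that produce it. These are the matrices with $AZ=Y$ for which the $k$ systems are nonsingular. Hence $\cF$ is an open subset of an affine space parallel to $\cS_V$. We call the history, and its leaf, \emph{$\Sigma$-regular} if
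\begin{equation}\label{reg}
{\rm rank}\,[b,\ Y-\Sigma Z]_l=k+1 .
\end{equation}
This is the property that the adversary will maintain.

\begin{lem}\label{lem1}
Let $\Sigma$ have length $l$, let $\cF$ be a $\Sigma$-regular leaf, and let $x=x_\Sigma$.
\begin{enumerate}
\item[(a)] On $\cF$ we have $x\notin V$, and the last $n-l$ components of $x$ define a submersion. Thus $\cF\cap M_\Sigma$ is a real analytic manifold, whose tangent vectors are the $E\in\cS_V$ with $\dot x\in\R^l$.
\item[(b)] At each point of this manifold, every $\xi\in\R^l$ with $(Y-\Sigma Z)^T\xi=0$ equals $\dot x$ for some tangent vector $E$.
\item[(c)] The function $b^Tx$ has derivative $-x^TEx$, and it has no critical point on $\cF\cap M_\Sigma$.
\item[(d)] Let $l<n$ and $s\in\{+,-\}$. Then $\cF$ is $\Sigma_s$-regular, and there is a vector $\lambda_s$, depending only on the history, such that
\begin{equation}\label{lambda}
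\lambda_s\in e_{l+1}+\R^l,\qquad \lambda_s^T[b,\ Y-\Sigma_sZ]=0 .
\end{equation}
Component $l+1$ of $x_{\Sigma_s}$ has no critical point on $\cF\cap M_{\Sigma_s}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $x=Zc$, then $b=(Y-\Sigma Z)c$, contrary to \eqref{reg}. So $x$ has a nonzero projection on $V^\perp$, and therefore $\{Ex:E\in\cS_V\}=V^\perp$. Since
\begin{equation}\label{xdot}
(A-\Sigma)\dot x=-Ex,
\end{equation}
the possible values of $\dot x$ form the space $(A-\Sigma)^{-1}V^\perp=\ker(Y-\Sigma Z)^T$. This space and $\R^l$ together span $\R^n$, because $[Y-\Sigma Z]_l$ has rank $k$. This proves (a) and (b).

Multiplying \eqref{xdot} by $x^T$ gives $b^T\dot x=-x^TEx$. By \eqref{reg}, the vector $\xi$ in (b) can be chosen with $b^T\xi\ne0$, which proves (c).

The first $l$ rows of $[b,\ Y-\Sigma_sZ]$ are those in \eqref{reg}. They have full column rank, so row $l+1$ is a combination of them. This gives $\Sigma_s$-regularity and \eqref{lambda}. The last claim is (b) for $\Sigma_s$, with $\xi=\lambda_s$.
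\end{proof}

A \emph{starting position} consists of a pattern $\Sigma^0$ of length $l_0$ and a $\Sigma^0$-regular history of $l_0-1$ products, given to the method free of charge. We require that its leaf $\cF_0$ meets $M_{\Sigma^0}^\circ$, and that \eqref{AVE} has a unique solution for all $A\in\cF_0$.

\begin{lem}\label{start}
Let $\cC\subset\cS$ be nonempty and open, with $[A-I,A+I]$ regular for all $A\in\cC$. Then for some $b$ and some ball $\cU\subset\cC$ there is a starting position with $l_0=1$.
\end{lem}

\begin{proof}
Take any open ball $\cU\subset\cC$ and any $A_0\in\cU$ whose $(1,1)$ entry is not $-1$. Let $b=-(A_0+I)e_1$ and $\Sigma^0=-e_1e_1^T$. Then $x_{\Sigma^0}(A_0)=-e_1$. The empty history is $\Sigma^0$-regular since $b_1\ne0$.
\end{proof}

\section{Deterministic methods}
\label{sec3}

The next lemma is the main step. It says that regularity can be kept through one more solve by giving up one zero component of the solution. Whatever the query is, at least one of the two signs of that component will do.

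\begin{lem}\label{key}
Let $\Sigma$ have length $l<n$, let $\cF$ be a $\Sigma$-regular leaf, and let $(P,Q,r)$ be the next query. For $s\in\{+,-\}$, let $G_s$ be the set of $A\in\cF\cap M_{\Sigma_s}$ for which $PA+Q$ is nonsingular and the extended history is $\Sigma_s$-regular. Let $H_s$ be the closure of $G_s$ in $\cF\cap M_{\Sigma_s}$. Then
\begin{enumerate}
\item[(a)] $H_s$ is open in $\cF\cap M_{\Sigma_s}$, and $H_s\setminus G_s$ has measure zero in this manifold;
\item[(b)] $\cF\cap M_\Sigma\subset H_+\cup H_-$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $G_s$ is the part of $\cF\cap M_{\Sigma_s}$ where the polynomial
$$
\det(PA+Q)\det(W^TW),\qquad W=[b,\ Y-\Sigma_sZ,\ (A-\Sigma_s)\,{\rm adj}(PA+Q)\,r]_{l+1},
$$
is nonzero. On each connected component of an analytic manifold, a polynomial vanishes either identically or only on a set of measure zero. So $H_s$ is a union of components, and (a) follows. We prove (b) in four steps, writing $V'=V+\R x$.

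\emph{Step 1: $PA+Q$ is nonsingular on a dense subset of $\cF\cap M_\Sigma$.}
Otherwise it has constant rank less than $n$ on some nonempty open subset, and locally it has a smooth null vector $h(A)\ne0$. Since $[P,\ Q]$ has rank $n$ and $PQ^T=QP^T$, the solutions of $Py+Qz=0$ are exactly the pairs $(y,z)=(Q^Tc,-P^Tc)$. Any two of them satisfy $y^Tz'=z^Ty'$. Hence $h(A)^T(A'-A)h(A')=0$ for nearby $A$ and $A'$ in the manifold. It follows that $h^TEh=0$ for every tangent vector $E$.

The matrix $E=pp^T$ is tangent for every $p\perp V'$, so $h\in V'$. Write $h=\alpha x+Zc$. Then $\alpha^2x^TEx=0$ for all tangent $E$, and $\alpha=0$ by Lemma \ref{lem1}(c). Thus $(PY+QZ)c=0$ with $c\ne0$, contrary to \eqref{normal}.

Since $H_+$ and $H_-$ are closed in $\cF$, it now suffices to treat a matrix $A\in\cF\cap M_\Sigma$ with $PA+Q$ nonsingular. Near $A$, put $R=(PA+Q)^{-1}P$. This matrix is symmetric because $P(PA+Q)^T=(PA+Q)P^T$. The answer $z$ satisfies
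\begin{equation}\label{zdot}
\dot z=-REz .
\end{equation}

\emph{Step 2: choice of the sign.}
With $\lambda_s$ from \eqref{lambda}, let
$$
w_s=(A-\Sigma_s)\lambda_s,\qquad u_s=Rw_s-\lambda_s .
$$
By \eqref{lambda}, $w_s^TZ=0$ and $w_s^Tx=\lambda_s^Tb=0$. So $w_+$ and $w_-$ are orthogonal to $V'$. The symmetry of $R$ and $A$ gives
$$
w_-^Tu_+-w_+^Tu_-=w_+^T\lambda_--w_-^T\lambda_+=\lambda_+^T(\Sigma_--\Sigma_+)\lambda_-=-2 .
$$
Therefore $u_s\notin V'$ for at least one $s$. Fix this $s$, and drop it from $\lambda_s,w_s,u_s$. From now on $\lambda$ is constant, while $x=x_{\Sigma_s}$, $V'$, $z$, $w$ and $u$ are functions on $\cF\cap M_{\Sigma_s}$ near $A$. The condition $u\notin V'$ persists near $A$.

\emph{Step 3: arbitrarily near $A$ there are points of $\cF\cap M_{\Sigma_s}$ with $z\notin V'$.}
Suppose that $z=\alpha x+Zc$ at $A$, since otherwise there is nothing to prove. Then $\alpha\ne0$, because $z\notin V$. By Lemma \ref{lem1}(b), there is a curve in $\cF\cap M_{\Sigma_s}$ through $A$ with $\dot x=\lambda$. Its tangent $E$ satisfies $Ex=-w$ by \eqref{xdot}, so $\dot z=\alpha Rw$ by \eqref{zdot}. Along this curve,
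$$
\lim_{t\to0}\frac{z(t)-\alpha x(t)-Zc}{t}=\alpha u .
$$
Since $[Z,x,u]$ has full column rank, so has $[Z,x(t),z(t)]$ for small $t\ne0$.

\emph{Step 4: restoring regularity.}
Let $A'$ be a point from Step 3. Neither $u$ nor $z$ lies in $V'$ there, so there is $p\perp V'$ with $p^Tu\ne0$ and $p^Tz\ne0$. Let $E=pp^T$. For small $t$, the matrix $A'+tE$ lies in $\cF\cap M_{\Sigma_s}$, since $EZ=0$ and $Ex=0$. The function $\Delta=\lambda^T(A-\Sigma_s)z$ satisfies
$$
\dot\Delta=\lambda^TEz-w^TREz=-u^TEz=-(p^Tu)(p^Tz)\ne0 .
$$
So $\Delta\ne0$ at $A'+tE$ for small $t\ne0$. The vector $\lambda\in\R^{l+1}$ is then orthogonal to the old columns $[b,\ Y-\Sigma_sZ]$, but not to the new column $y-\Sigma_sz$. Hence the first $l+1$ rows of the extended matrix have rank $k+2$, that is, $A'+tE\in G_s$. This shows that $A\in H_s$.
\end{proof}

\begin{prop}\label{detprop}
From a starting position, no deterministic method finds the solution of \eqref{AVE} for all $A\in\cF_0$ with at most $n-l_0$ solves.
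\end{prop}

\begin{proof}
Suppose that the current leaf $\cF$ is $\Sigma$-regular and contains some $A\in M_\Sigma^\circ$, where $\Sigma$ has length $l<n$. By Lemma \ref{key}(b), $A\in H_s$ for some $s$. By Lemma \ref{lem1}(d), $x_{l+1}$ takes both signs near $A$ in $\cF\cap M_{\Sigma_s}$. So $H_s\cap M_{\Sigma_s}^\circ$ is nonempty and open in this manifold, and it contains a matrix of $G_s$. We answer the next query according to that matrix. The new leaf is $\Sigma_s$-regular and meets $M_{\Sigma_s}^\circ$.

After $n-l_0$ solves we thus have a $\Sigma$-regular leaf that meets $M_\Sigma^\circ$, for a pattern $\Sigma$ of length $n$. By Lemma \ref{lem1}(c), this leaf contains two matrices with different solutions. The method gives the same output for both.
\end{proof}

\begin{thm}\label{det}
Let $\cC\subset\cS$ be nonempty and open, with $[A-I,A+I]$ regular for all $A\in\cC$. There is a vector $b$ such that every deterministic method that solves \eqref{AVE} exactly for all $A\in\cC$, using solves of the form \eqref{solve}, makes at least $n$ solves for some $A\in\cC$. Conversely, $n$ solves always suffice.
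\end{thm}

\begin{proof}
Combine Lemma \ref{start} and Proposition \ref{detprop}. For the converse, the products $Ae_1,\ldots,Ae_n$ determine $A$.
\end{proof}

\section{Randomized methods}
\label{sec4}

Against a randomized method, the matrix must be chosen before the queries are known. We shall choose the signs of the solution by coin tosses, and make each component much smaller than the previous one. Lemma \ref{key} suggests that each component then costs the method one solve with probability at least $1/2$. However, the queries may depend discontinuously on the answers, so it is not clear that a small new component preserves the cost of the earlier ones. The next lemma deals with this point.

Manifolds carry their volume measure. A leaf \emph{at depth $k$} below $\cF$ is one reached from $\cF$ by $k$ further nonsingular solves. A map into $\cF$ is \emph{transversal} to such a leaf at a point if the range of its derivative and the tangent space of the leaf together span the tangent space of $\cF$.

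\begin{lem}\label{meas}
Fix a deterministic method, a leaf $\cF$ and $k\ge0$. Let $\Omega$ be a manifold, $O\subset\Omega\times\R$ an open set, $\Psi:O\to\cF$ a smooth map, $f\ge0$ a continuous function on $O$, and $B\subset O$ a Borel set. Suppose that for each $(\omega,0)\in B$, the matrix $\Psi(\omega,0)$ lies in a leaf at depth $k$, to which $\Psi(\cdot,0)$ is transversal at $\omega$. Put
$$
J(t)=\int_{\{\omega:(\omega,t)\in B\}}f(\omega,t)\,d\omega .
$$
\begin{enumerate}
\item[(a)] If $B\cap\Psi^{-1}(\cF')$ is open in $\Psi^{-1}(\cF')$ for every leaf $\cF'$ at depth $k$, then $\liminf_{t\to0}J(t)\ge J(0)$.
\item[(b)] Suppose that, for every such $\cF'$, the points $\omega$ with $(\omega,0)\in B$ have measure zero in the manifold on which $\Psi(\cdot,0)$ meets $\cF'$ transversally. Then $J(0)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $k$. For $k=0$, the set $B$ in (a) is open and Fatou's lemma applies, while (b) is trivial.

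Let $k\ge1$. The next query is the same for all $A\in\cF$. Where it is nonsingular, the answer $(z,y)$ is a smooth function of $A$, whose level sets are the leaves at depth one. From $\dot z=-REz$ and $\dot y=Ez+A\dot z$, the kernel of its derivative is $\cS_{V+\R z}$. This space has constant dimension, since $z\notin V$. By the constant rank theorem, the leaves at depth one are locally the level sets of a submersion $g$.

Transversality to a leaf at depth $k$ implies transversality to the leaf at depth one that contains it. So near each $(\omega,0)\in B$ there are smooth coordinates $(\zeta,\omega',t)$ on $O$ with $\zeta=g\circ\Psi$. Replacing $O$ by the union of these neighborhoods leaves $J(0)$ unchanged and does not increase $J(t)$. By a partition of unity and Tonelli's theorem, $J(t)$ is then a countable sum of integrals $\int J_\zeta(t)\,d\zeta$. Here $J_\zeta(t)$ is the integral over $\omega'$, with the cutoff function and the Jacobian absorbed in $f$.

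For fixed $\zeta$, the map $\Psi$ takes values in a single leaf $\cF_\zeta$ at depth one. The range of $\partial_{\omega'}\Psi$ is the intersection of the range of $\partial_\omega\Psi$ with the tangent space of $\cF_\zeta$. Hence transversality to deeper leaves is inherited, and so are the hypotheses in (a) and (b). The induction hypothesis for $\cF_\zeta$ and $k-1$ now applies to $J_\zeta$. Integrating and summing proves (b), and with Fatou's lemma it proves (a).
\end{proof}

\begin{prop}\label{randprop}
Fix a starting position, a randomized method and $\varepsilon>0$, and let $m=n-l_0$. There is a random matrix $A\in\cF_0$, independent of the seed, such that for every $k$ the method outputs the solution of \eqref{AVE} within $k$ solves with probability at most $\beta_m(k)+\varepsilon$.
\end{prop}

\begin{proof}
Only $0\le k\le m$ need be considered. All patterns below extend $\Sigma^0$, so $\cF_0$ is regular for each of them. Let $N_\Sigma=\cF_0\cap M_\Sigma$ and $N_\Sigma^\circ=\cF_0\cap M_\Sigma^\circ$. By Lemma \ref{lem1}(a), $N_\Sigma$ is a manifold, and it is transversal in $\cF_0$ to every $\Sigma$-regular leaf.

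For a fixed seed, let $G_\Sigma^k$ be the set of $A\in N_\Sigma$ that lie in a $\Sigma$-regular leaf at depth $k$. If $\Sigma$ has length $l<n$, let $H_{\Sigma,s}^k\subset N_{\Sigma_s}$ be the union of the sets $H_s$ of Lemma \ref{key} over all $\Sigma$-regular leaves at depth $k$. By the Tarski--Seidenberg theorem, membership in these sets is a semialgebraic condition on $A$ and the first $k+1$ queries. So it is jointly Borel in $A$ and the seed.

By Lemma \ref{key}(b), a matrix in $G_\Sigma^k$ belongs to at least one of $H_{\Sigma,+}^k$ and $H_{\Sigma,-}^k$. By Lemma \ref{lem1}(d), a matrix in the smaller set $G_\Sigma^{k+1}$ belongs to both. Hence every measure $\mu$ on $N_\Sigma$ satisfies
\begin{equation}\label{count}
\mu(H_{\Sigma,+}^k)+\mu(H_{\Sigma,-}^k)\ge\mu(G_\Sigma^k)+\mu(G_\Sigma^{k+1}).
\end{equation}
Lemma \ref{key}(a) and Lemma \ref{meas}(b), applied to the inclusion of $N_{\Sigma_s}$ in $\cF_0$, show that
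\begin{equation}\label{null}
H_{\Sigma,s}^k\setminus G_{\Sigma_s}^{k+1}\ \mbox{ has measure zero in }N_{\Sigma_s}.
\end{equation}

Let $\delta=\varepsilon/n$. We construct probability measures $\mu_\Sigma$, not depending on the seed, each with a continuous density of compact support in $N_\Sigma^\circ$. The first one, $\mu_{\Sigma^0}$, is arbitrary. Suppose that $\mu_\Sigma$ has been chosen, where $\Sigma$ has length $l<n$. Let $\Omega$ be a relatively compact open neighborhood of its support in $N_\Sigma^\circ$.

By Lemma \ref{lem1}(d), there is a smooth vector field on $N_{\Sigma_s}$ along which $x_{l+1}$ has derivative $\pm1$, according to the sign $s$. For small $t_0$, its flow $\Psi_s$ maps $\Omega\times(-t_0,t_0)$ diffeomorphically onto an open subset of $N_{\Sigma_s}$. Moreover $\Psi_s(A,0)=A$, and $\Psi_s(A,t)\in N_{\Sigma_s}^\circ$ for $t>0$. By Lemma \ref{key}(a), the set $B=\Psi_s^{-1}(H_{\Sigma,s}^k)$ satisfies the hypotheses of Lemma \ref{meas}(a). We apply that lemma for each seed, and then Fatou's lemma to the expectation $\Ex$ over the seed. After decreasing $t_0$, we get
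$$
\Ex\,\mu_\Sigma\{A:\Psi_s(A,t)\in H_{\Sigma,s}^k\}\ge\Ex\,\mu_\Sigma(H_{\Sigma,s}^k)-\delta
\qquad(0<t<t_0,\ 0\le k<m).
$$
Let $\mu_{\Sigma_s}$ be the distribution of $\Psi_s(A,t)$, where $A$ has distribution $\mu_\Sigma$ and $t$ is independent of $A$, with a continuous density of compact support in $(0,t_0)$. This measure is of the required kind. By \eqref{null},
\begin{equation}\label{transfer}
\Ex\,\mu_{\Sigma_s}(G_{\Sigma_s}^{k+1})\ge\Ex\,\mu_\Sigma(H_{\Sigma,s}^k)-\delta .
\end{equation}

Let $q_j(k)$ be the average of $\Ex\,\mu_\Sigma(G_\Sigma^k)$ over the $2^j$ patterns of length $l_0+j$. Then $q_j(0)=1$, and \eqref{count} and \eqref{transfer} give
$$
q_{j+1}(k+1)\ge\tfrac12q_j(k)+\tfrac12q_j(k+1)-\delta .
$$
By induction and Pascal's rule, $q_j(k)\ge1-\beta_j(k)-j\delta$.

Now choose a pattern $\Sigma$ of length $n$ uniformly at random, and draw $A$ from $\mu_\Sigma$. The solution of \eqref{AVE} is $x_\Sigma(A)$. For a fixed seed, an output produced within $k$ solves is constant on each leaf at depth $k$. On a $\Sigma$-regular leaf it can equal $x_\Sigma$ only within one level set of $b^Tx_\Sigma$, which has measure zero by Lemma \ref{lem1}(c). By Lemma \ref{meas}(b), the method therefore succeeds within $k$ solves only on a subset of $G_\Sigma^k$ of measure zero. Its probability of success is at most $1-q_m(k)\le\beta_m(k)+\varepsilon$.
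\end{proof}

\begin{thm}\label{rand}
Let $\cC\subset\cS$ be nonempty and open, with $[A-I,A+I]$ regular for all $A\in\cC$. There is a vector $b$ such that every randomized method using solves of the form \eqref{solve} satisfies
$$
\inf_{A\in\cC}\Pr(\mbox{the solution of \eqref{AVE} is output within $k$ solves})\le\beta_{n-1}(k)
$$
for all $k\ge0$. If the method outputs the solution with probability one for each $A\in\cC$, then its number $T$ of solves satisfies $\sup_{A\in\cC}\Ex\,T\ge(n+1)/2$.
\end{thm}

\begin{proof}
The first claim follows from Lemma \ref{start} and Proposition \ref{randprop}. For the second, the random matrix of that proposition gives
\begin{equation}\label{mean}
\Ex\,T\ge\sum_{k=0}^{m}\Pr(T>k)\ge\sum_{k=0}^m(1-\beta_m(k)-\varepsilon)=1+\frac m2-(m+1)\varepsilon ,
\end{equation}
where $m=n-1$ and $\varepsilon>0$ is arbitrary.
\end{proof}

Both bounds in Theorem \ref{rand} are attained on small balls. The method that attains them is GNM with one change: a sign that cannot yet be certified is replaced by a fresh random sign. That the large components settle first is also the idea behind the deterministic bounds in \cite{GBRS15,RR20}.

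\begin{thm}\label{upper}
Let $A_0\in\R^{n\times n}$ and $\delta,\kappa>0$ be given, with $\kappa\delta(4\kappa+3)\le1$. Suppose that $\|(A-D)^{-1}\|_\infty\le\kappa$ whenever $\|A-A_0\|_\infty\le\delta$ and $D$ is diagonal with $|D|\le I$. Then there is a randomized method that solves \eqref{AVE} exactly for all these $A$ and all $b$, and whose number $T$ of solves satisfies
$$
\Pr(T\le k)\ge\beta_{n-1}(k)\quad(k\ge0),\qquad \Ex\,T\le\frac{n+1}2 .
$$
\end{thm}

By compactness, the hypotheses hold for some $\kappa$ and all sufficiently small $\delta$ whenever $[A_0-I,A_0+I]$ is regular.

\begin{proof}
All norms here are $\infty$-norms. Let $x^*$ be the solution and $\eta=\kappa\delta$. We may assume that $b\ne0$. Start with $z=y=0$, and repeat the following two steps.
\begin{enumerate}
\item Compute the solution $\hat x$ of $A_0\hat x-|\hat x|=b-y+A_0z$, which needs no access to $A$. For each $j$ with $|\hat x_j|>\frac{\eta}{1-\eta}\|z-\hat x\|$, record ${\rm sign}(\hat x_j)$ as the certified sign of index $j$.
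\item Form a diagonal matrix $D$ from all signs certified so far and from new independent uniform signs $\pm1$ in the other positions. Solve $(A-D)z=b$, and put $y=Az$. If $Dz=|z|$, output $z$ and stop.
\end{enumerate}

In step (1) we have $|\hat x|-|x^*|=D'(\hat x-x^*)$ for a diagonal $D'$ with $|D'|\le I$. Therefore
$$
(A_0-D')(\hat x-x^*)=(A-A_0)(x^*-z).
$$
With $d=\|z-x^*\|$, this gives $\|\hat x-x^*\|\le\eta d$ and $(1-\eta)d\le\|z-\hat x\|\le(1+\eta)d$. So every certified sign is correct. Moreover, index $j$ is certified whenever $|x_j^*|>d/(2\kappa+1)$, because
$$
\eta+\frac{\eta(1+\eta)}{1-\eta}=\frac{2\eta}{1-\eta}\le\frac1{2\kappa+1}.
$$
In particular, a component of largest modulus is certified before the first solve.

In step (2), call the guess at index $j$ wrong if $D_{jj}x_j^*<0$. We have
$$
z-x^*=(A-D)^{-1}(Dx^*-|x^*|),
$$
as in \cite[Proposition 8]{G24}. If no guess is wrong, then $z=x^*$ and the method stops. Otherwise $d\le2\kappa\gamma$, where $\gamma$ is the largest $|x_j^*|$ with a wrong guess. Then all indices with $|x_j^*|\ge\gamma$ are certified before the next solve.

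In each round, inspect the guesses in order of decreasing $|x_j^*|$, up to and including the first wrong one. By what we have shown, no index is inspected twice, and at most $n-1$ guesses are inspected in all. Each is wrong with conditional probability at most $1/2$. Since $T-1$ is the number of inspected wrong guesses, it is stochastically dominated by the number of heads in $n-1$ fair tosses.
\end{proof}

The symmetry of $PQ^T$ was used to obtain the exact constants. A linear lower bound holds without it.

\begin{thm}\label{general}
Let $\cC$ be a nonempty open subset of $\R^{n\times n}$, with $[A-I,A+I]$ regular for all $A\in\cC$. There is a vector $b$ with the following property. Let a randomized method use systems $(PA+Q)z=r$ with arbitrary $P$ and $Q$. Suppose that, for each $A\in\cC$, it poses only nonsingular systems and outputs the solution with probability one. Then $\sup_{A\in\cC}\Ex\,T\ge\lfloor n/4\rfloor$.
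\end{thm}

\begin{proof}
We may assume that $n\ge4$. Replace $\cS$ by $\R^{n\times n}$ throughout, and choose $\cU$, $b$ and $\Sigma^0$ as in Lemma \ref{start}. Allow a pattern to have any support $S$ containing $1$, with the span $\R^S$ of $\{e_i:i\in S\}$ in place of $\R^l$. A pattern with $m$ diagonal zeros now has $2m$ extensions $\Sigma'$. Call a history $\Sigma$-regular if the whole matrix $[b,\ Y-\Sigma Z]$ has rank $k+1$, which means that $x_\Sigma\notin V$ on its leaf.

On such a leaf $Ex$ takes all values in $\R^n$, so $x_\Sigma$ is a submersion by \eqref{xdot}. Thus the leaf is transversal to $M_\Sigma$, and on their intersection $\dot x$ takes all values in $\R^S$. Define $G_\Sigma^k$ and $H_{\Sigma,\Sigma'}^k$ as before, using for the latter the leaves that are regular for both $\Sigma$ and $\Sigma'$. For a leaf that meets $M_\Sigma$, these two conditions are equivalent. The proofs of Lemma \ref{key}(a), with all $n$ rows in $W$, and of Lemma \ref{meas} use no symmetry. So the measures $\mu_\Sigma$ can be constructed along every sequence of extensions, and \eqref{transfer} holds for $0\le k<n$. Only the count \eqref{count} has to be replaced.

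A matrix in $G_\Sigma^{k+1}$ lies in all $2m$ sets $H_{\Sigma,\Sigma'}^k$. We claim that a matrix $A\in G_\Sigma^k\setminus G_\Sigma^{k+1}$ lies in at least $m-k-1$ of them. At such a matrix, $z=\alpha x+Zc$ with $\alpha\ne0$. The $2n$ vectors
$$
u_{i,\sigma}=R(A-\sigma I)e_i-e_i=-(PA+Q)^{-1}(Q+\sigma P)e_i\qquad(1\le i\le n,\ \sigma=\pm1)
$$
span $\R^n$, so at least $n-k-1$ of them lie outside $V'=V+\R x$. Suppose that $u_{i,\sigma}\notin V'$ and that $\Sigma'_{ii}=\sigma$. Step 3 in the proof of Lemma \ref{key}, with $e_i$ in place of $\lambda$, then gives points of $M_{\Sigma'}$ in the same leaf, arbitrarily near $A$, at which $[Z,x,z]$ has full column rank. Hence $A\in H_{\Sigma,\Sigma'}^k$. If $u_{i,\Sigma_{ii}}\notin V'$ for some $i\in S$, this applies to every extension. Otherwise at most $|S|=n-m$ of the vectors outside $V'$ have $i\in S$. The others give at least $m-k-1$ extensions, as claimed.

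Let $K(A)$ be the number of $k\ge0$ with $A\in G_\Sigma^k$. Let $a_m$ be its mean over the seed, over uniformly random extensions until $m$ zeros remain, and over $\mu_\Sigma$. Then $a_{n-1}=1$. We sum \eqref{transfer} over $k$ and use the claim with $k=K(A)-1$. This gives
$$
a_{m-1}\ge a_m+\frac{m-a_m}{2m}-n\delta,
$$
that is,
$$
a_{m-1}+m-1\ge\Bigl(1-\frac1{2m}\Bigr)(a_m+m)-n\delta .
$$
Since $(1-\frac1{2i})^2\ge\frac{i-1}i$, we obtain $a_m+m\ge\sqrt{nm}-n^2\delta$. For $m=\lfloor n/4\rfloor$ this yields $a_m\ge m-n^2\delta$. Finally, $x_1$ has no critical point on the intersection of $M_\Sigma$ with a $\Sigma$-regular leaf. So $T\ge K(A)$ almost surely, as at the end of the proof of Proposition \ref{randprop}. Since $\delta>0$ is arbitrary, the theorem follows.
\end{proof}

\section{The $M$-matrix case}
\label{sec5}

We return to the three cases in \cite[Section 4]{G24}, with solves of the form \eqref{solve}. A randomized method is now required to output the exact solution with probability one, and its cost is the supremum of $\Ex\,T$ over all inputs.

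\begin{cor}\label{corM}
Let $a\ge6$, and let $\cC_a$ consist of the symmetric matrices $A$ with negative off-diagonal entries and $\|A-aI\|_\infty<1$. For all $A\in\cC_a$, the matrix $A-I$ is a nonsingular $M$-matrix and
$$
\|A^{-1}\|_2\le\rho(|A^{-1}|)\le\frac1{a-1}.
$$
On $\cC_a$, the optimal worst-case number of solves is exactly $n$ for deterministic methods, and the optimal cost is exactly $(n+1)/2$ for randomized methods.
\end{cor}

\begin{proof}
The matrix $A-I$ is a strictly diagonally dominant $Z$-matrix with positive diagonal. By symmetry, $\|A^{-1}\|_2=\rho(A^{-1})\le\rho(|A^{-1}|)\le\|A^{-1}\|_\infty\le1/(a-1)$. The set $\cC_a$ is open in $\cS$, and the hypotheses of Theorem \ref{upper} hold with $A_0=aI$, $\delta=1$ and $\kappa=1/(a-2)$. Now apply Theorems \ref{det}, \ref{rand} and \ref{upper}.
\end{proof}

For $A_0=aI$, step (1) of the randomized method takes only $O(n)$ operations.

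\begin{remark}\label{remM}
{\rm
When $A-I$ is a nonsingular $M$-matrix, GNM is within one solve of the deterministic lower bound, because the bound $n+2$ of \cite[Theorem 13]{G24} can be lowered to $n+1$. A similar bound is known for policy iteration on obstacle problems \cite{BMZ09}, and we give the short argument only for completeness.

All matrices $(A-D(x))^{-1}$ are nonnegative. For $i\ge1$ we have
$$
(A-D(x^i))(x^{i+1}-x^i)=|x^i|-D(x^{i-1})x^i\ge0,
$$
so $x^{i+1}\ge x^i$. If $x^{i+1}$ has no new positive component, then $D(x^i)x^{i+1}=|x^{i+1}|$ and $x^{i+1}$ is the solution. So if none of $x^2,\ldots,x^{n+1}$ is the solution, then $x^1\le0$ and $x^{n+1}>0$. This gives the contradiction
$$
0<x^{n+2}=(A-I)^{-1}b=x^1+(A-I)^{-1}(I-D(x^0))x^1\le0 .
$$
}
\end{remark}

Now let $A-I$ be an irreducible singular $M$-matrix, and let $v>0$ satisfy $v^T(A-I)=0$. If $v^Tb<0$, then \eqref{AVE} has a unique solution, which GNM finds in at most $n+1$ steps when $D(x^0)\ne I$ \cite{T22,G24}. No deterministic method improves this bound by more than two.

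\begin{thm}\label{sing}
Consider the AVEs for which $A$ is symmetric, $A-I$ is an irreducible singular $M$-matrix, $v=\one$ and $v^Tb<0$. On this class, every deterministic method needs at least $n-1$ solves in the worst case, and every randomized method has cost at least $n/2$.
\end{thm}

\begin{proof}
Let $A_0=(n+1)I-\one\one^T$ and $b=ne_2-(n+2)e_1$. Then $\one^Tb=-2$. The matrix $A_0-I$ is positive semidefinite with kernel $\R\one$. Every pattern has $\sigma_1=-1$, so all matrices $A_0-\Sigma$ are positive definite. Choose a ball $\cU$ about $A_0$ on which this remains true and the off-diagonal entries remain negative.

Take the history $Z=Y=\one$. Its leaf $\cF_0=\{A\in\cU:A\one=\one\}$ lies in the stated class. For $\Sigma^0={\rm diag}(-1,1,0,\ldots,0)$ we have $x_{\Sigma^0}(A_0)=e_2-e_1$, and
$$
[b,\ Y-\Sigma^0Z]_2=\left[\begin{array}{cc}-(n+2)&2\\ n&0\end{array}\right]
$$
is nonsingular. So we have a starting position with $l_0=2$. The claims follow from Proposition \ref{detprop}, and from Proposition \ref{randprop} and \eqref{mean} with $m=n-2$.
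\end{proof}

\begin{remark}
{\rm
The case $v^Tb=0$ is different. By \cite[Theorem 15]{G24}, GNM with $D(x^0)\ne I$ finds the unique solution having a zero component in at most $n+1$ steps. But the construction in \cite[Proposition 14]{G24} can be carried out with two solves. The matrix $C=A-I+e_1e_1^T$ is nonsingular \cite[Proposition 12]{G24}. Solve $Cu=e_1$ and $Cw=b$. Multiplication by $v^T$ gives $u_1=1$ and $w_1=0$. Hence $(A-I)u=0$, so that $u>0$, and $(A-I)w=b$. The solution in question is $w-(\min_jw_j/u_j)u$.
}
\end{remark}

\section{Conclusion}
\label{sec6}

We have bounded from below the number of solves \eqref{solve} needed to solve the AVE exactly. On every sufficiently small ball about a symmetric matrix $A_0$ with $[A_0-I,A_0+I]$ regular, the optimal worst-case number is $n$ for deterministic methods and $(n+1)/2$ on average for randomized methods. No deterministic method of this kind lowers either bound in \cite[Theorem 13]{G24} by more than two, whereas two solves suffice in the singular case with $v^Tb=0$.

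These results count solves for exact solutions. They give no lower bound for approximate solutions or for arithmetic cost. On the whole class for which $A-I$ is a nonsingular $M$-matrix, we have shown only that the optimal randomized cost lies between $(n+1)/2$ and $n$.

\end{document}
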